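\documentclass[10pt]{article}
\usepackage{amsmath,amsfonts,amssymb}
\usepackage[T1]{fontenc}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb E}
\newcommand{\Pb}{\mathbb P}
\newcommand{\ks}{k^{\star}}
\newcommand{\ts}{t^{\star}}

\begin{document}

\centerline{\Large\bf Consistency of the random threshold, by second differences.}

\vspace{.4cm}
\centerline{Claude. Autonomous unpublished manuscript}
\vspace{.4cm}

\tableofcontents

\paragraph{Abstract}

The random threshold of Lavielle and Lude\~na \cite{LL} estimates how many of $n$
independent observations have a non-zero mean. Keller and Lavielle \cite{KL} replace
its fixed window by a varying one, and state that both versions are
$\sqrt n$-consistent. We give a short proof that uses no limit theorem, only a variance
bound and a deterministic inequality on second differences. It covers the varying
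window in full generality, and the fixed window whenever its relative width exceeds the
proportion of non-zero means. For shorter fixed windows we show that the statement is
false in general, and we give a condition that restores it.

\section{Introduction}

The setting of \cite{LL,KL} is the model
\begin{equation}\label{eq:model}
Y_i=\mu_i+\varepsilon_i,\qquad i=1,\ldots,n,
\end{equation}
in which the errors $\varepsilon_i$ are independent and centered, with a known common
distribution. One wants to know how many of the constants $\mu_i$ are significant, that
is, different from zero.

The random threshold (RT) method of \cite{LL} removes the $k$ largest observations,
measures how far a window of the following ones is from pure noise, and minimizes this
gap over $k$. The window has a fixed width in \cite{LL}. In \cite{KL} (see also
\cite[Chapter~3]{Keller}) it contains all the remaining observations. The main theorem
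of \cite{KL}, their Theorem~2, says that the proportion of significant coefficients is
then estimated at rate $\sqrt n$. It is stated for the fixed window, after \cite{LL},
and extended to the varying window in their Appendix~A.

As far as we know, the existing proofs all follow the $L$-statistics approach of
\cite{LL}. The one in \cite{KL} imports a functional central limit theorem for the
centered partial sums, and deduces a two-parameter Gaussian limit for the random part of
the gap. A linear lower bound on the deterministic part is then asserted. Only
overestimation is written out. Underestimation is not a symmetric case, because the
window then contains significant terms, on which no upper bound is assumed.

The proof given here looks only at the part of the window that contains null terms. Let
$\ks$ be the true number of significant coefficients. At rank $p$, the expected partial
sums have second difference $-1/(p-\ks)$, whereas the curve fitted under hypothesis $k$
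has second difference $-\lambda/(p-k)$ for some $\lambda$. Whatever $\lambda$ is, these
two functions can be close on a long interval only if $k$ is close to $\ks$. This
observation handles both signs of $k-\ks$ and both windows at once, and the values of
the significant terms never enter. The functional limit theorem is replaced by a sum of
standard deviations.

We keep from \cite{LL,KL} the general plan: restrict to an event where null and non-null
data are separated, then compare the criterion at its minimum with its value at $\ks$.
R\'enyi's representation \cite{Renyi} is a classical tool for sums of order statistics
(see \cite{CGJ}, and \cite{KA} in a thresholding context). Summing the fluctuations of
individual order statistics is also a standard device \cite{BL}. What we believe to be
new is the second difference argument, together with the analysis of short windows.

Section~\ref{sec:procedure} defines the procedures, Section~\ref{sec:asymptotics} states
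the results, and Section~\ref{sec:conclusion} concludes. The whole consistency proof is
in Appendix~\ref{app:proof}. Appendix~\ref{app:short}, which is not needed for it, deals
with short fixed windows.

\section{Random thresholding procedures}\label{sec:procedure}

\subsection{Ordered exponential variables}\label{sec:exp}

The only result that we quote is the following one, from \cite{Renyi}.

\begin{theorem}[R\'enyi's representation]\label{theo:renyi}
Let $Z_1\geq\ldots\geq Z_N$ be the ordered values of $N$ independent standard
exponential, or $\mathcal E(1)$, variables, and let $Z_{N+1}=0$. Then the variables
$\xi_i=i(Z_i-Z_{i+1})$, $1\leq i\leq N$, are independent and $\mathcal E(1)$.
\end{theorem}

Writing $S_j=Z_1+\ldots+Z_j$, with $S_0=0$, we thus have
\begin{equation}\label{eq:renyi}
Z_i=\sum_{\ell=i}^N\frac{\xi_\ell}{\ell},
\qquad\qquad
S_j=\xi_1+\ldots+\xi_j+j\sum_{\ell=j+1}^N\frac{\xi_\ell}{\ell}.
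\end{equation}

\subsection{Estimating the number of significant coefficients}

Let $F$ be the distribution function of $|\varepsilon_1|$, and $\Lambda=-\log(1-F)$. The
method requires $F$ to be continuous, so that $\Lambda(|\varepsilon_1|)$ is
$\mathcal E(1)$. Given a positive integer $K_n$ (called $\kappa_n$ in \cite{KL} when the
window varies), the two procedures run as follows.

\begin{enumerate}
\item Sort the values $\Lambda(|Y_i|)$ into $X_{(1)}\geq\ldots\geq X_{(n)}$.
\item For $1\leq k\leq n-K_n$, take the width $w_k=K_n$ (fixed window) or $w_k=n-k$
(varying window). For $0\leq j\leq w_k$, put $T_{k,j}=X_{(k+1)}+\ldots+X_{(k+j)}$.
\item With $w=w_k$, and $(S_j)$ as in Section~\ref{sec:exp} for $N=n-k$, center these
sums by
\begin{equation}\label{eq:Q}
\mbox{(a)}\quad Q_{k,j}=\E(S_j\mid S_w=t)\big|_{t=T_{k,w}}
\qquad\mbox{or}\qquad
\mbox{(b)}\quad Q_{k,j}=\frac{\E S_j}{\E S_w}\,T_{k,w}.
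\end{equation}
\item Put $\Delta_k=\max_{j\leq w_k}|T_{k,j}-Q_{k,j}|$, and $\eta_k=\Delta_k/\sqrt n$
(fixed window) or $\eta_k=\Delta_k/\sqrt{n-k}$ (varying window).
\item Take for $\hat k_n$ a minimizer of $\eta_k$ over $1\leq k\leq n-K_n$.
\end{enumerate}

In \cite{KL} the centering is defined by (a), and evaluated through ratios of
expectations as in (b). The two agree for the varying window, but in general not for the
fixed one, so we prove every result for both. Conditional expectations are computed from
densities, and are thus defined for every $t>0$. If the errors are bounded, a window may
contain an infinite value, in which case we set $\Delta_k=\infty$.

\section{Asymptotic properties}\label{sec:asymptotics}

\subsection{Consistency}

We work in the framework of \cite{KL}, with the growth of $\alpha_n$ made explicit:

\begin{itemize}
\item[{\bf AF1}] Exactly $\ks=[\ts n]$ of the $\mu_i$ are non-zero, for a fixed
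$\ts\in(0,1)$.
\item[{\bf AF2}] The non-zero means satisfy $|\mu_i|\geq\alpha_n$, where
$\pi_n:=n\,\Pb(|\varepsilon_1|\geq\alpha_n/2)\to0$.
\item[{\bf AF3}] $K_n/n$ has a limit $c\in(0,1-\ts)$.
\end{itemize}

\begin{theorem}[Consistency of the RT estimators]\label{theo:main}
Assume {\bf AF1}--{\bf AF3}. Let $\hat k_n$ be the varying window estimator or, if
$c>\ts$, the fixed window estimator. There is a constant $C$, depending only on $c$ and
$\ts$, such that for all large $n$ and all $r>0$,
\begin{equation}\label{eq:bound}
\Pb\big(|\hat k_n-\ks|>r\sqrt n\big)\leq\pi_n+\frac Cr.
\end{equation}
In particular, whenever $\sqrt n\,u_n\to\infty$,
\begin{equation}\label{eq:consistency}
\Pb\bigg(\bigg|\frac{\hat k_n}{n}-\ts\bigg|>u_n\bigg)\to0.
\end{equation}
\end{theorem}

In place of $\pi_n\to0$, the statement in \cite{KL} refers to \cite{LL} for a growth
condition on $\alpha_n$ and von Mises conditions on the errors. Let
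$M_n=\max_{i\leq n}|\varepsilon_i|$. Von Mises conditions provide $a_n$ and $b_n>0$ such
that $(M_n-a_n)/b_n$ converges in distribution, and the growth condition is
$(\alpha_n-2a_n)/b_n\to\infty$. Then
$e^{-\pi_n}\geq(1-\pi_n/n)^n=\Pb(M_n<\alpha_n/2)\to1$, so {\bf AF2} holds.

We quote this growth condition from memory, and otherwise rely on the account of
\cite{LL} given in \cite{KL}. Its exact form does not matter here. The proof in
\cite{KL} starts from the fact that all null terms are smaller than $\alpha_n/2$ in
absolute value with probability tending to one. This probability is
$(1-\pi_n/n)^{n-\ks}$, so any hypotheses that support that proof imply {\bf AF2}.

\subsection{Short fixed windows}

The condition $c>\ts$ concerns the fixed window only. It is met in the running example
of \cite{KL}, where $n=500$, $\ks=100$ and $K_n=200$, but it is absent from their
theorem. It cannot be dropped, because a shorter window can fit among the significant
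terms, and these can imitate a rescaled exponential sample.

\begin{proposition}[Short fixed windows]\label{prop:short}
Let $\hat k_n$ be the fixed window estimator. Assume {\bf AF3} with $c\leq\ts$, and
$F<1$ everywhere.
\begin{itemize}
\item[i)] Suppose that the hazard rate $\Lambda'(y)$ exists for large $y$ and tends to
$0$, and that $K_n<\ks$ (for instance $K_n=[cn]-1$). However fast $\alpha_n$ grows,
there are means satisfying {\bf AF1} and {\bf AF2} for which
$\Pb(\hat k_n\leq\ks-K_n+2)\to1$. Thus (\ref{eq:consistency}) fails for every $u_n\to0$.
\item[ii)] If {\bf AF1} and {\bf AF2} hold, and $X_{(1)}/(X_{(\ks)}\log n)\to0$ in
probability, then (\ref{eq:consistency}) holds whenever $\sqrt n\,u_n\to\infty$.
\end{itemize}
\end{proposition}

The classical von Mises conditions do not exclude i). It applies to Student errors,
which satisfy the Fr\'echet type condition $y\Lambda'(y)\to\nu>0$. It also applies to
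symmetric errors with $\Lambda(y)=\sqrt y$, which satisfy the Gumbel type condition
$(1/\Lambda')'\to0$. Part ii) covers, for example, Gaussian errors with
$\max_i|\mu_i|=O(\alpha_n)$, since $X_{(1)}/X_{(\ks)}$ is then bounded in probability.

\section{Conclusion}\label{sec:conclusion}

Consistency of the RT method comes from the null terms in the window: if there are
enough of them, the curvature of their partial sums locates $\ks$. The varying window
always contains enough null terms, while a short fixed window may contain none. The
modification proposed in \cite{KL} to avoid a tuning parameter therefore also removes a
cause of inconsistency. We have not characterized all the cases in which a short window
is consistent. Nor have we considered an unknown error distribution, which is treated in
\cite{LL} under other assumptions.

\appendix

\section{Proof of Theorem \ref{theo:main}}\label{app:proof}

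Let $m=n-\ks$, and take $n$ large enough that $1\leq\ks\leq n-K_n$. For a sequence $f$,
write $\nabla^2f_j=f_{j+1}-2f_j+f_{j-1}$.

\paragraph{Shape of the centering.}
In the notation of Section~\ref{sec:exp}, $\nabla^2S_j=Z_{j+1}-Z_j=-\xi_j/j$. It follows
that there is a number $\lambda_k$, not depending on $j$, such that
\begin{equation}\label{eq:shape}
\nabla^2Q_{k,j}=-\lambda_k/j,\qquad 1\leq j<w_k.
\end{equation}
For (b), take $\lambda_k=T_{k,w}/\E S_w$. For (a), observe that $S_w$ is symmetric in
$\xi_1,\ldots,\xi_w$ by (\ref{eq:renyi}), so $\E(\xi_j\mid S_w=t)$ is the same for all
$j\leq w$.

\paragraph{Size of the noise.}
From now on, $Z_1\geq\ldots\geq Z_m$ are the ordered values of $\Lambda(|\varepsilon_i|)$
over the $m$ indices with $\mu_i=0$, and $S_j$ are their partial sums. Put
\[
e_j=\E S_j,\qquad W=\max_{0\leq j\leq m}|S_j-e_j|,
\]
so that $\nabla^2e_j=-1/j$. By (\ref{eq:renyi}),
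$\mathrm{Var}\,Z_i=\sum_{\ell=i}^m\ell^{-2}\leq2/i$. Hence
\begin{equation}\label{eq:W}
\E W\leq\sum_{i=1}^m\E|Z_i-\E Z_i|\leq\sum_{i=1}^m\sqrt{2/i}\leq3\sqrt m.
\end{equation}

The event $\Omega_n=\{\max_i|\varepsilon_i|<\alpha_n/2\}$ has probability at least
$1-\pi_n$. On $\Omega_n$, the level $\alpha_n/2$ separates the null from the non-null
$|Y_i|$, so $X_{(\ks+i)}=Z_i$ for $1\leq i\leq m$. Then $T_{\ks,j}=S_j$. Moreover, with
$w=w_{\ks}$, the quantity $|Q_{\ks,j}-e_j|$ is at most $\E(W\mid S_w)$ for (a), and
equals $(e_j/e_w)|S_w-e_w|\leq W$ for (b). In both cases,
\begin{equation}\label{eq:true}
\E(\Delta_{\ks}\mathbf 1_{\Omega_n})\leq2\,\E W\leq6\sqrt m.
\end{equation}

\paragraph{A deterministic inequality.}
Let $L_k=k+w_k-\max(k,\ks)$. On $\Omega_n$, when $L_k$ is positive, it is the number of
null terms in the $k$-th window.

\begin{lemma}\label{lem:key}
On $\Omega_n$, if $h$ is a positive integer and $L_k\geq6h$, then
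$|k-\ks|\leq4(n/h)^3(\Delta_k+W)$.
\end{lemma}

\noindent{\it Proof.}
Assume $d=|k-\ks|>0$ and $\Delta_k<\infty$, and let $a=\max(k,\ks)$. For integers
$a\leq p\leq a+6h$, put $G_p=Q_{k,p-k}-e_{p-\ks}$. The difference $T_{k,p-k}-S_{p-\ks}$
does not depend on $p$, because both terms have increments $X_{(p)}$. Thus $G$ stays
within $\Delta_k+W$ of a constant.

For $a<p<a+6h$, Equation~(\ref{eq:shape}) gives
\[
\nabla^2G_p=\frac1{p-\ks}-\frac{\lambda_k}{p-k}=\frac{\varphi(p)}{p-k},
\qquad\mbox{where}\quad
\varphi(p)=\frac{p-k}{p-\ks}-\lambda_k.
\]
On the real interval $(a,a+6h)$, the derivative $\varphi'(p)=(k-\ks)/(p-\ks)^2$ has
constant sign and modulus at least $d/n^2$. Starting from the midpoint, $\varphi$ moves
away from zero in at least one of the two directions. So on one of the two outer thirds
of the interval, call it $(q-h,q+h)$, the function $\varphi$ has constant sign and
$|\varphi|\geq hd/n^2$. There $\nabla^2G$ has constant sign and modulus at least
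$hd/n^3$. Since $\sum_{|i|<h}(h-|i|)=h^2$,
\[
\frac{h^3d}{n^3}\leq\Big|\sum_{|i|<h}(h-|i|)\,\nabla^2G_{q+i}\Big|
=|G_{q+h}-2G_q+G_{q-h}|\leq4(\Delta_k+W).\qquad\square
\]

\paragraph{End of the proof.}
By the definition of $\hat k_n$, for either window,
\[
\Delta_{\hat k_n}\leq\sqrt n\,\eta_{\hat k_n}\leq\sqrt n\,\eta_{\ks}
\leq\sqrt{n/m}\;\Delta_{\ks}.
\]
With (\ref{eq:W}) and (\ref{eq:true}), this gives
$\E[(\Delta_{\hat k_n}+W)\mathbf 1_{\Omega_n}]\leq9\sqrt n$. By Lemma~\ref{lem:key} and
Markov's inequality,
\begin{equation}\label{eq:general}
\Pb\big(|\hat k_n-\ks|>r\sqrt n,\ L_{\hat k_n}\geq6h\big)
\leq\pi_n+\frac{36}{r}\Big(\frac nh\Big)^3.
\end{equation}
For the varying window, $L_k\geq K_n$ for every $k$, and we set $\rho=c$. For the fixed
window, $L_k\geq K_n-\ks$ for every $k$, and we set $\rho=c-\ts>0$. With
$h=\lceil\rho n/7\rceil$, the condition $L_{\hat k_n}\geq6h$ is then automatic for large
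$n$. This proves (\ref{eq:bound}) with $C=36(7/\rho)^3$. As $|\ks-\ts n|\leq1$, the
choice $r=(nu_n-1)/\sqrt n$ gives (\ref{eq:consistency}). $\square$

\section{Proof of Proposition \ref{prop:short}}\label{app:short}

Write $K=K_n$, and take $n$ so large that $\max(3,1+cn/2)\leq K<m$.

\paragraph{The centering of a window of large terms.}
Let $k\leq\ks$, $N=n-k$ and $x=T_{k,K}/K$, and view $\lambda_k$ as a function of $x$.
Let $H_i=\sum_{\ell=i}^K1/\ell$, so that $H_1+\ldots+H_K=K$. From (\ref{eq:shape}),
$Q_{k,0}=0$ and $Q_{k,K}=Kx$, we get
\begin{equation}\label{eq:increments}
Q_{k,i}-Q_{k,i-1}=x-\lambda_k(x)+\lambda_k(x)H_i,\qquad1\leq i\leq K.
\end{equation}
We need two properties of $\lambda_k$:
\begin{itemize}
\item[{\bf P1}] $cx/2\leq\lambda_k(x)\leq x$ for $x\geq x_0$, where $x_0$ depends only
on $c$.
\item[{\bf P2}] For fixed $n$ and $k$, $\lambda_k(x)$ is an affine function of $x$ plus
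$o(1)$, as $x\to\infty$.
\end{itemize}
Use again the notation of Section~\ref{sec:exp}, for a sample of size $N$. For (b), both
properties follow from $\lambda_k=Kx/\E S_K$ and $K\leq\E S_K\leq n$.

For (a), we have $S_K=\xi_1+\ldots+\xi_K+KZ_{K+1}$, with independent terms. Hence
$x-\lambda_k(x)$ is the mean of $Z_{K+1}$ given $S_K=Kx$, and the conditional density is
proportional to
\[
(1-v/x)^{K-1}\,e^{-v}\,(1-e^{-v})^{N-K-1},\qquad0<v<x.
\]
By monotone convergence this mean has a finite limit as $x\to\infty$, which gives
{\bf P2}. On $(x/2,x)$, the logarithmic derivative of the density is at most
$-1-cn/x+n/(e^{x/2}-1)$. This is at most $-1$ for $x\geq x_0$, with a suitable
$x_0\geq4$ depending only on $c$. The mean is then at most $x/2+1$, so
$\lambda_k(x)\geq x/4$. As $c\leq\ts<1-c$, we have $c<1/2$, and {\bf P1} follows.

By (\ref{eq:increments}) and {\bf P1}, for $x\geq x_0$ the increments of $Q_{k,\cdot}$
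decrease in $i$, and
\begin{equation}\label{eq:lower}
Q_{k,i}-Q_{k,i-1}\geq cxH_i/2.
\end{equation}

\paragraph{Proof of i).}
Fix $n$. For $x\geq x_0$, let $q_1\geq\ldots\geq q_K$ be the right-hand sides of
(\ref{eq:increments}) for $k=1$. They sum to $Kx$, and tend to infinity with $x$ by
(\ref{eq:lower}). As $\ks\geq K+1$, we can choose positive means such that
\[
\big(\Lambda(\mu_1),\ldots,\Lambda(\mu_{\ks})\big)
=(q_1,\ q_1,q_2,\ldots,q_K,\ q_K,\ldots,q_K),
\]
the other means being zero. Keep the errors fixed and let $x\to\infty$. For $i\leq\ks$
we have $\mu_i\to\infty$, and $\Lambda(|Y_i|)-\Lambda(\mu_i)\to0$ because
$\Lambda'\to0$. Sorting does not increase distances in the maximum norm, so
$X_{(1+i)}-q_i\to0$ for $1\leq i\leq K$. In particular $T_{1,K}/K-x\to0$. By
(\ref{eq:increments}) and {\bf P2}, it follows that $\Delta_1\to0$.

Now let $k\geq\ks-K+3$, and put $s_j=j(X_{(k+j)}-X_{(k+j+1)})$. By (\ref{eq:shape}),
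$\lambda_k-s_j=j\,\nabla^2(T_{k,j}-Q_{k,j})$ for $1\leq j<K$, so
\[
|s_{K-1}-s_{K-2}|\leq8K\Delta_k.
\]
For large $x$ the last three terms of the window are null. The left-hand side then does
not depend on $x$, and it is almost surely positive by Theorem~\ref{theo:renyi}. So
almost surely, for all large $x$, we have $\Delta_1<\Delta_k$ for all such $k$, and
$\hat k_n\leq\ks-K+2$. It remains to choose $x=x_n$ so large that this inequality has
probability at least $1-1/n$, and that $\min_{i\leq\ks}\mu_i\geq\alpha_n$. $\square$

\paragraph{Proof of ii).}
If $L_k<K/2$, then at least half of the window has rank at most $\ks$, so
$x\geq X_{(\ks)}/2$. On $\Omega_n$, $X_{(\ks)}$ is at least the largest of $m$
independent $\mathcal E(1)$ variables, so it tends to infinity in probability. Take
$j=\lceil\sqrt n\,\rceil$. We have $T_{k,j}\leq jX_{(1)}$, and $H_i\geq\log(K/j)$ for
$i\leq j$. When $X_{(\ks)}\geq2x_0$, Equation~(\ref{eq:lower}) therefore gives
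\[
\min_{k:\,L_k<K/2}\eta_k\ \geq\ \frac c4\,X_{(\ks)}\log(K/j)-X_{(1)}.
\]
Since $\log(K/j)\sim\frac12\log n$, the right-hand side tends to infinity in
probability. By (\ref{eq:true}), $\eta_{\ks}$ is bounded in probability. Hence
$\Pb(L_{\hat k_n}\geq K/2)\to1$. Inequality~(\ref{eq:general}) was proved without the
condition $c>\ts$, and with $h=[K/12]$ it yields (\ref{eq:consistency}). $\square$

\end{document}
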